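\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal First-Order Rates for Linear Inequalities\\
under Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dang and Lan showed that $O(\kappa^2\ln(1/\epsilon))$ iterations reduce the
non-smooth formulation of a linear matrix inequality by a factor $\epsilon$,
where $\kappa$ is the product of a Lipschitz constant and an error bound
constant. We determine how far this bound can be improved for systems of linear
inequalities. We count the expected number of first-order oracle calls of a
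randomized algorithm, in unrestricted dimension, for fixed $\kappa>1$ and
$\epsilon\to0$. If the error bound is assumed only for the given right-hand
side, the classical relaxation method is optimal, including its leading
constant. If it holds with a constant below $\kappa$ for all feasible right-hand
sides, as in Hoffman's lemma, then linear convergence is not optimal, and the
complexity is
\[
 \big(\lceil\kappa^2\rceil-1+o(1)\big)\,
 \frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)} .
\]
For $\kappa\ge2$, the latter order is correct up to universal constants as soon
as $\ln(1/\epsilon)$ exceeds a fixed power of $\kappa$.
\end{abstract}

\section{Introduction}

Iterative methods for linear inequalities go back to the relaxation method of
Agmon \cite{Ag54} and Motzkin and Schoenberg \cite{MoSc54}, which repeatedly
corrects a most violated inequality. It converges linearly because the distance
to the solution set is at most a multiple of the largest violation. Hoffman
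\cite{Ho52} showed that this multiple can be chosen independently of the
right-hand side. See \cite{Go80} for the relaxation method, \cite{Po69} for its
extension to convex functions, and \cite{PVZ19} for Hoffman's constant.

Dang and Lan \cite{DaLa13} applied error bounds to a linear matrix inequality
(LMI) $\mathcal Ax-B\preceq0$. Their non-smooth formulation minimizes
$f(x)=\max\{\lambda_{\max}(\mathcal Ax-B),0\}$. If the subgradients of $f$ are
bounded by $M$ and the distance to the solution set is at most $\mu f(x)$, their
subgradient and bundle-level methods reduce $f$ by a factor $\epsilon$ in
\begin{equation}\label{DL}
 O\big(\kappa^2\ln(1/\epsilon)\big),\qquad \kappa=M\mu,
\end{equation}
iterations \cite[Corollary 4 and Theorem 10]{DaLa13}. They obtain the error bound
from a direction along which $\mathcal A$ is positive definite. For linear
inequalities, which they treat through a smooth formulation, they use Hoffman's
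lemma instead. Both sources give a constant that is valid for \emph{every}
feasible right-hand side, but the convergence proofs use only the right-hand side
at hand. We ask whether the unused uniformity can be turned into a better rate.

In two cases the answer is known. With a positive definite direction, the
perceptron argument \cite{No62} removes the dependence on $\epsilon$. For the
smooth formulation of a linear system, conditioned in the spectral norm, the
factor $\ln(1/\epsilon)$ is necessary already for equations \cite{DEM26}. In this
paper we treat the non-smooth formulation under Hoffman's condition, which is
also the setting of the relaxation method. We prove that its randomized oracle
complexity is asymptotic to
$(\lceil\kappa^2\rceil-1)\ln(1/\epsilon)/\ln\ln(1/\epsilon)$, where $\kappa$ is a
strict upper bound on the normalized Hoffman constant. Thus \eqref{DL} can be
improved by a factor of order $\ln\ln(1/\epsilon)$ and by no more. We also prove
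that this gain is impossible without the uniformity.

Several earlier results are close to ours. The order \eqref{DL} is regarded as
optimal for general sharp convex functions, see \cite{NeNe85,RoAs20}. Our
Theorem~\ref{thm:eb} supplies the exact constant, for randomized algorithms and a
global error bound. The known faster methods depend on further parameters.
Cutting plane methods need $O(n\ln(\kappa/\epsilon))$ calls in dimension $n$
\cite{NeYu83}. The exact method of Dadush, V\'egh and Zambelli \cite{DVZ22}
depends on $n$ and on a condition number that involves the right-hand side.
Closest to our algorithm is the method of Charisopoulos and Davis \cite{ChDa22}.
It converges superlinearly, with bounds that depend on $n$ and on a semismoothness
constant, neither of which is controlled by $\kappa$. From it we take the idea of
solving a bundle of cuts as equations, with a linearly convergent method as a
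safeguard. We also use a principle familiar from Radzik's analysis of the
one-dimensional Newton method \cite{Ra92}: a slow step forces a change of slope.

Section 2 fixes the oracle model and the two assumptions. Sections 3 and 4 contain
the corresponding lower bounds. Section 5 presents and analyzes the algorithm that
attains the second of them. Section 6 lists the questions left open.

\section{The problem of interest}

We consider a diagonal LMI, that is, a system
\begin{equation}\label{system}
 \ip{a_i}{x}\le b_i,\quad i=1,\dots,m,\qquad x\in\bbr^n,
\end{equation}
with a nonempty solution set $P$. Let $A$ be the matrix with rows $a_i$. The
non-smooth formulation of \eqref{system} is the minimization of
\[
 f(x)=\max\Big\{0,\ \max_i\big(\ip{a_i}{x}-b_i\big)\Big\}.
\]
Norms are Euclidean unless indicated otherwise, and $\Pi_E$ is the orthogonal
projection onto a subspace $E$. We scale the system so that $\|a_i\|\le1$ for all
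$i$. Thus we take $M=1$ in \eqref{DL}. (The explicit estimate of $M$ in
\cite{DaLa13} may be larger, but the proofs there work with any bound on the
subgradients.)

At a query point $x$, the first-order oracle either reports $f(x)=0$ or returns
the first pair $(a_i,b_i)$ that attains $f(x)$. An algorithm is given $n$, a point
$x_0$, and numbers $\kappa>1$ and $\epsilon\in(0,1)$. It may be randomized and may
query arbitrary points. Its \emph{cost} is the number of calls up to and including
the first one at a point with $f(x)\le\epsilon f(x_0)$. We compare two assumptions.

\begin{assumption}\label{A1}
For all $x\in\bbr^n$, $\dist(x,P)\le\kappa f(x)$.
\end{assumption}

The Hoffman constant $H(A)$ is the least $H$ such that
\begin{equation}\label{hoffman}
 \dist\big(x,\{y:Ay\le c\}\big)\le H\,\|(Ax-c)_+\|_\infty
\end{equation}
for all $x$ and all $c$ for which $Ay\le c$ is feasible.

\begin{assumption}\label{A2}
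$H(A)<\kappa$.
\end{assumption}

Clearly A\ref{A2} implies A\ref{A1}. For $j=1,2$, let $N_j(\kappa,\epsilon)$ be
the infimum over algorithms of the worst expected cost. The worst case is over all
$m,n,x_0$ and all systems satisfying A$j$. Throughout the paper,
\[
 S=\ln(1/\epsilon),\qquad D=\lceil\kappa^2\rceil-1,\qquad
 \beta=\sqrt{1-\kappa^{-2}} .
\]
So $D$ is the largest integer smaller than $\kappa^2$.

By the \emph{relaxation method} we mean the iteration $x_{t+1}=x_t-f(x_t)a$, where
$a$ is the row returned at $x_t$. The following estimate is classical \cite{Ag54}.

\begin{lemma}\label{lem:relax}
Under A\ref{A1}, the relaxation method satisfies
$f(x_t)\le\kappa\beta^tf(x_0)$ and $\|x_t-x_0\|\le2\kappa f(x_0)$. In particular,
it divides $f$ by any $\Gamma\ge1$ within $2+2\kappa^2\ln(\kappa\Gamma)$ calls.
\end{lemma}

\begin{proof}
For $z\in P$ we have $\ip{a}{x_t-z}\ge f(x_t)$, and hence
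$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-f(x_t)^2$. Taking $z$ nearest to $x_t$ gives
$\dist(x_{t+1},P)\le\beta\dist(x_t,P)$. The first bound follows because
$f\le\dist(\cdot,P)\le\kappa f$. Taking $z$ nearest to $x_0$ gives the second.
\end{proof}

\section{A lower bound under the error bound}

We first show that A\ref{A1} alone allows no improvement on the relaxation method.
We use the covering theorem for spheres \cite{Wy67}: for fixed $\kappa>1$ and
$n\to\infty$, there are $m\le\beta^{-n}e^{o(n)}$ unit vectors $a_i\in\bbr^n$ such
that $\max_i\ip{a_i}{u}\ge\|u\|/\kappa$ for all $u$.

\begin{theorem}\label{thm:eb}
For all $\kappa>1$ and $\epsilon\in(0,1)$,
\[
 1+\frac{S-\ln\kappa}{\ln(1/\beta)}\ \le\ N_1(\kappa,\epsilon)\ \le\
 2+\frac{S+\ln\kappa}{\ln(1/\beta)} .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:relax}. For the lower bound, take the
covering vectors as rows. Draw $z$ uniformly from the unit ball, and set $b=Az$
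and $x_0=0$. Then $\|x-z\|/\kappa\le f(x)\le\|x-z\|$. So A\ref{A1} holds, and the
last query must lie within $\kappa\epsilon$ of $z$.

Fix the random bits of the algorithm and an integer $t\ge0$ with
$\beta^t>\kappa\epsilon$. Consider the set of $z$ for which the cost is $t+1$ and
the first $t$ answers have prescribed rows. Let $V$ be a $t$-dimensional subspace
containing these rows. On this set, the first $t$ answers, and hence query $t+1$,
are functions of $\Pi_Vz$. By Fubini's theorem the set has volume at most
$v_tv_{n-t}(\kappa\epsilon)^{n-t}$, where $v_k$ is the volume of the unit ball of
$\bbr^k$. The probability that the cost is $t+1$ is therefore at most
\[
 m^t\,\frac{v_tv_{n-t}}{v_n}\,(\kappa\epsilon)^{n-t}
 \le\big(\kappa\epsilon\beta^{-t}\big)^ne^{o(n)} .
\]
This tends to zero as $n\to\infty$, uniformly in the algorithm. Only finitely many
$t$ satisfy $\beta^t>\kappa\epsilon$, so the lower bound follows.
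\end{proof}

\section{A lower bound under Hoffman's condition}

Under A\ref{A2} we use nested cubes, in the manner of \cite{NeYu83}. The
inequalities of each cube are slightly steeper than those of the next one, and so
hide them from distant queries. The number of calls per cube is bounded by a
leave-one-out argument of the kind used in \cite{GaWe01}.

\begin{theorem}\label{thm:lower}
Let $S\ge2$. Let $d\ge1$ and $Q\ge2$ be integers, and let $\tau\in(0,1/2]$ satisfy
$\sqrt d<(1-\tau)\kappa$. Then
\[
 N_2(\kappa,\epsilon)\ \ge\
 d\Big(1-\frac1Q\Big)\Big\lfloor\frac{S}{\ln(3QS/\tau)}\Big\rfloor .
\]
\end{theorem}

\begin{proof}
Set $W=3S/\tau\ge12$ and $T=\lfloor S/\ln(QW)\rfloor\le S$. We may assume $T\ge1$.
Let $r_l=(QW)^{-l}$ and $\alpha_l=1-\tau l/S$. In $\bbr^d$, put $c^0=0$ and
$c^l=c^{l-1}+r_{l-1}\xi^l$. Here all coordinates of $\xi^1,\dots,\xi^T$ are
independent and uniform on $\{-1+(2k-1)/Q:1\le k\le Q\}$. The system is
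\[
 \pm\alpha_l(x_i-c^l_i)\le\alpha_lr_l,\qquad l=1,\dots,T,\quad i=1,\dots,d,
\]
ordered first by the level $l$ and then by the coordinate $i$. For every feasible
right-hand side the solution set is a box. The distance to it in each coordinate
is at most the largest violation divided by $1-\tau$. Hence
$H(A)\le\sqrt d/(1-\tau)<\kappa$.

Let $O_l=\{x:\|x-c^l\|_\infty<Wr_l\}$. Since $Wr_l=r_{l-1}/Q$, every point of $O_l$
is within $\ell_\infty$-distance $r_{l-1}$ of $c^{l-1}$. In particular the sets
$O_l$ are nested. Suppose that $x\notin O_l$ and put $s=\|x-c^l\|_\infty$. The
largest violation at level $l$ is $\alpha_l(s-r_l)$. At any later level it is at
most $\alpha_{l+1}(s+r_l)$. The difference is at least $\tau s/S-2r_l>0$. Thus
\begin{equation}\label{hide}
 \text{a query outside $O_l$ is answered by a row of level at most $l$.}
\end{equation}
Take $x_0=(2,0,\dots,0)$, so that $f(x_0)\le3$. Outside $O_T$ we have
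$f\ge(W-1)r_T/2>3\epsilon$. So the algorithm must query a point of $O_T$.

Fix the random bits of the algorithm. We may assume that its cost is finite on each
of our finitely many systems. Let $t_l$ be the index of the first query in $O_l$,
and let $t_0=1$. It suffices to prove that $\Ex(t_l-t_{l-1})\ge d(1-1/Q)$.
Condition on $c^1,\dots,c^{l-1}$. By \eqref{hide}, this determines the run up to
the choice of query $t_{l-1}$. For each query $x$ with index in $[t_{l-1},t_l)$,
\emph{mark} the first coordinate $i$ that maximizes $|x_i-c^l_i|$. At most
$t_l-t_{l-1}$ coordinates are marked.

For a given $i$, define an auxiliary run. It starts at query $t_{l-1}$ and uses
only the rows of levels below $l$ and the rows of level $l$ with coordinate
$j\ne i$. It stops at its first query $x^{(i)}$, if there is one, such that
$|x^{(i)}_j-c^l_j|<Wr_l$ for all $j\ne i$. This run is independent of $c^l_i$.

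Suppose that $i$ is not marked. Then all true answers with index in
$[t_{l-1},t_l)$ belong to the smaller system, so the two runs agree. The auxiliary
run cannot stop before $t_l$, since the query at which it stopped would mark $i$.
Hence $x^{(i)}$ is query $t_l$, and $|x^{(i)}_i-c^l_i|<r_{l-1}/Q$. At most one of
the $Q$ possible values of $c^l_i$ satisfies this inequality. So each coordinate
is marked with probability at least $1-1/Q$.
\end{proof}

\section{An optimal algorithm under Hoffman's condition}

Assumption A\ref{A2} is in force throughout this section. We show that it confines
the difficult part of the system to a subspace of dimension at most $D$. In that
subspace, $D$ calls will usually divide the error by $S^{1-o(1)}$.

\subsection{The lineality space of the rows}

For a set $J$ of rows, let $L(J)$ be the largest subspace contained in the cone
generated by $J$. If a nonnegative combination of rows of $J$ lies in $L(J)$, then
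the negative of every row occurring in it lies in the cone, so that row belongs to
$L(J)$. In particular, the rows in $J\cap L(J)$ positively span $L(J)$.

Parts a) and b) of the next lemma rest on the standard partition of a homogeneous
system, see for example \cite{Pe23}. Part c) is the source of the constant $D$.

\begin{lemma}\label{lem:lin}
Let $J$ be a set of rows and $E=L(J)$. Then:

a) $\|\Pi_Ev\|\le\kappa\max\{0,\max_{a\in J}\ip av\}$ for all $v\in\bbr^n$;

b) some $w\in E^\perp$ with $\|w\|\le\kappa$ satisfies $\ip aw\le-1$ for all
$a\in J\setminus E$;

c) $\dim E\le H(A)^2$, and hence $\dim E\le D$.
\end{lemma}

\begin{proof}
Inequality \eqref{hoffman} holds for every feasible subsystem, as one sees by
making the other right-hand sides large. The subsystem $\ip av\le0$,
$a\in J\cap E$, has solution set $E^\perp$. This proves a).

No convex combination of $J\setminus E$ lies in $E$. By separation, the subsystem
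remains feasible when we add $\ip av\le-1$ for $a\in J\setminus E$. Its violation
at the origin is at most $1$, which proves b).

For c) we prove the following claim by induction on $d$. \emph{If a finite family
of vectors of norm at most $1$ positively spans a space of dimension $d$, then
there are a linearly independent subfamily $B$ and weights $y_a\ge0$ such that}
\begin{equation}\label{claim}
 2\sum_{a\in B}y_a-\Big\|\sum_{a\in B}y_aa\Big\|^2\ge d .
\end{equation}
The case $d=0$ is trivial. Otherwise, choose a minimal positively dependent
subfamily of nonzero vectors $a_0,\dots,a_k$. Thus $k\ge1$ and
$\sum\lambda_ja_j=0$, with $\lambda_j>0$ and $\sum\lambda_j=1$. By minimality, any
$k$ of these vectors form a basis of their span $V$. Apply the induction
hypothesis to the projections of the family onto $V^\perp$. We obtain a subfamily
$B'$ with independent projections, and weights such that
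$q=\sum_{a\in B'}y_aa$ satisfies
\[
 2\sum_{a\in B'}y_a-\|\Pi_{V^\perp}q\|^2\ge d-k .
\]
Define $w_j\in V$ by $\ip{a_i}{w_j}=1$ for $i\ne j$. Then
$\ip{a_j}{w_j}=1-1/\lambda_j$. The vector $\sum\lambda_jw_j$ is orthogonal to every
$a_i$, so it is zero. Also $\sum\lambda_j\|w_j\|\ge\sum(1-\lambda_j)=k$, so
$\sum\lambda_j\|w_j\|^2\ge k^2\ge k$. By averaging, some $j$ satisfies
$\|w_j\|^2-2\ip{w_j}{q}\ge k$.

Write $w_j-\Pi_Vq=\sum_{i=0}^ky_ia_i$. After adding a multiple of $\lambda$ to the
coefficients, we may assume $\min_iy_i=0$. Since $\ip{a_i}{w_j}\le1$ for all $i$,
we have $\sum y_i\ge\ip{w_j}{w_j-q}$. Hence $2\sum y_i-\|w_j\|^2\ge k$. The family
$B=B'\cup\{a_i:y_i>0\}$ is independent, and its weighted sum is
$\Pi_{V^\perp}q+w_j$. This proves \eqref{claim}.

Apply the claim to $J\cap E$. As $B$ is independent, the subsystem $\ip av\le-1$,
$a\in B$, is feasible, so it has a solution of norm at most $H(A)$. With
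$s=\|\sum y_aa\|$, this gives $\sum y_a\le H(A)s$. Therefore
$\dim E\le2H(A)s-s^2\le H(A)^2$.
\end{proof}

\subsection{The randomized bundle method}

The method keeps a set $J$ of rows, called its \emph{memory}. Let $E=L(J)$ and
$d=\dim E$, and let $w$ be the shortest vector with the properties in
Lemma~\ref{lem:lin}b). Define
\[
 \varphi(y)=\max\Big\{0,\ \max_{i:\,a_i\in E}\big(\ip{a_i}{y}-b_i\big)\Big\}.
\]
The maximum runs over all rows of the system that lie in $E$, whether or not they
have been seen. The value $\varphi(y)$ depends only on $\Pi_Ey$.

Suppose that $f(x)\le\rho$ with $\rho>0$. To \emph{probe} a point $y\in x+E$ is to
call the oracle at
\[
 \hat y=y+2(\rho+\|y-x\|)\,w .
\]
If $\hat y$ is feasible, the whole method stops. Otherwise the oracle returns a
pair $(a,b)$, and there are two cases.

\noindent{\bf Case 1:} $a\in E$. Then
$\varphi(y)=\varphi(\hat y)\le f(\hat y)=\ip ay-b\le\varphi(y)$. So we obtain the
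value $\varphi(y)=f(\hat y)$ and a subgradient $a$ of $\varphi$ at $y$.

\noindent{\bf Case 2:} $a\notin E$. Since
$0<\ip a{\hat y}-b\le(\rho+\|y-x\|)(1+2\ip aw)$, we have
\begin{equation}\label{percep}
 \ip aw>-1/2 .
\end{equation}

We also use polynomial-time log-concave sampling \cite{ApKa91,LoVe07}, in the
following form. Let $U$ be convex and $2$-Lipschitz on a ball of radius $r\ge1$ in
$\bbr^d$. Then one can generate a point of the ball whose law is within total
variation distance $\tau$ of the density proportional to $e^{-U}$ on the ball. The
number of evaluations of $U$, all in the ball, is polynomial in $d$, $r$ and
$1/\tau$.

Let $C_0$ be a sufficiently large universal constant. The parameters are
\[
 \Lambda=\lceil C_0\kappa^2\ln S\rceil,\quad p=\Lambda^8,\quad
 \theta=\Lambda^{-20},\quad T=\Lambda^{\gamma+1},\quad
 \delta=T^2\Lambda^{43}/S .
\]
Here $\gamma\ge2$ is a universal integer such that Step 1 below takes at most
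$\Lambda^\gamma$ probes. We assume $S\ge(2\kappa)^C$ for a universal $C$ so large
that
\begin{equation}\label{range}
 S\ge T^3\Lambda^{81},\qquad\text{that is,}\qquad \delta\le1/(T\Lambda^{38}).
\end{equation}
The exponents have not been optimized.

\medskip
{\bf The randomized gap reduction procedure:}

{\bf Input:} a memory $J$, a point $x$ and a number $\rho>0$ with $f(x)\le\rho$.

{\bf Output:} a new memory and a point $x^+$ with $f(x^+)\le\delta^T\rho$.

{\bf Initialize:} Put $R=\rho/\delta^2$ and $\bar x=x$. For $u\in E$ let
\[
 g(u)=\varphi(x+Ru)/R,\qquad U(u)=g(u)+\|u\|/\Lambda^2 .
\]
As soon as any probe returns a row outside $E$, add that row to $J$, declare an
\emph{interruption} and go to Step 6. If $d=0$, probe $x$. This stops the method or
causes an interruption, because a zero row is never violated.

1) Using probes to evaluate $U$, draw independent points $u_1,\dots,u_p$ from the
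density proportional to $e^{-U}$ on $\{u\in E:\|u\|\le\Lambda^3\}$, each to total
variation accuracy $\Lambda^{-10}$. Probe $x+Ru_i$, and let $a^i$ be the returned
row.

2) If $\|u_i\|>\Lambda^2/4$ and $g(u_i)\le\Lambda$ for some $i$, put $y=x+Ru_i$ and
$\bar x=(x+\hat y)/2$, empty the memory, declare a \emph{reset} and go to Step 6.

3) Choose a set $I$ of $d$ indices that maximizes $|\det(a^i:i\in I)|$, computed
in $E$. Put $y_0=x$.

4) For $j=1,\dots,T$, probe the $d$ points
\[
 y_{j-1}+\delta^jR\,(u_i+\zeta_{ij}),\qquad i\in I,
\]
where the $\zeta_{ij}$ are independent and uniform in the ball of radius $\theta$
in $E$. Let $y_j$ be the point of $x+E$ at which the $d$ returned inequalities hold
with equality. If these equations are singular, or if $\|y_j-x\|>R$, declare a
\emph{failure} and go to Step 6.

5) Probe $y_T$. If $\|y_T-x\|\le4\kappa\rho$ and $\varphi(y_T)\le\delta^TR$, put
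$\bar x=\hat y_T$ and declare a \emph{success}. Otherwise declare a failure.

6) Run the relaxation method from $\bar x$ until it queries a point $x^+$ with
$f(x^+)\le\delta^T\rho$.

\medskip
{\bf The randomized bundle method:}

{\bf Input:} $x_0$, $\kappa$ and $\epsilon$.

{\bf Initialize:} Put $J=\emptyset$, $\rho_0=f(x_0)$ and
$K=\lceil S/(T\ln(1/\delta))\rceil$. Stop if $\rho_0=0$.

1) For $k=0,\dots,K-1$, apply the procedure to $(J,x_k,\rho_k)$, and put
$x_{k+1}=x^+$ and $\rho_{k+1}=\delta^T\rho_k$.

\medskip
We call one application of the procedure a \emph{phase}, and write
$R_k=\rho_k/\delta^2$. Step 6 guarantees $f(x_K)\le\epsilon f(x_0)$, so only the
number of calls is in question. Step 1 is expensive, but the directions it finds
are reused at $T$ successive scales.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. If A\ref{A2} holds
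and $S\ge(2\kappa)^C$, then the expected cost of the randomized bundle method is
at most
\[
 \Big(1+\frac{C\ln(\kappa\ln S)}{\ln S}\Big)\frac{DS}{\ln S}.
\]
\end{theorem}

Together with Section 4, this gives our main result.

\begin{corollary}\label{cor:main}
For every fixed $\kappa>1$,
\[
 \lim_{\epsilon\to0}\ N_2(\kappa,\epsilon)\,
 \frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}=\lceil\kappa^2\rceil-1 .
\]
Moreover, $N_2(\kappa,\epsilon)=\Theta(\kappa^2S/\ln S)$, with universal constants,
whenever $\kappa\ge2$ and $S\ge(2\kappa)^C$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the limit, apply
Theorem~\ref{thm:lower} with $d=D$, $Q=\lceil\ln S\rceil$ and a small $\tau$
depending only on $\kappa$. For the second statement, apply it with
$d=\lfloor\kappa^2/2\rfloor$, $Q=2$ and $\tau=1/4$.
\end{proof}

\subsection{Convergence analysis for the randomized bundle method}

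We bound the number of phases of each unsuccessful kind. All constants in
$O(\cdot)$ are universal, and we use $d<\kappa^2\le\Lambda/C_0$ and \eqref{range}
without comment.

Every point probed in phase $k$ is within $\Lambda^3R_k$ of $x_k$. The
corresponding query is therefore within $5\kappa\Lambda^3R_k$ of $x_k$. In every
case $f(\bar x)\le\Lambda R_k$. By Lemma~\ref{lem:relax},
\begin{equation}\label{local}
 \text{all queries of phase $k$, including $x_{k+1}$, are within
 $\Lambda^4R_k$ of $x_k$.}
\end{equation}
An \emph{epoch} is a maximal run of consecutive phases that start with the same
memory. Interruptions and resets end an epoch. Our first lemma bounds their
number, using the perceptron argument for the interruptions.

\begin{lemma}\label{lem:epochs}
There are at most $\Lambda^3$ epochs.
\end{lemma}

\begin{proof}
Let $J_k$ be the set of all rows added to the memory in phases $k,k+1,\dots$, and
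put $L_k=L(J_k)$. These subspaces are nonincreasing, and $\dim L_0\le D$.

Suppose that phase $k$ is a reset. With $y$ as in Step 2, put $v=\hat y-x_k$. Then
$f(\hat y)\le\Lambda R_k$ and $\|\Pi_Ev\|>\Lambda^2R_k/4$. By
Lemma~\ref{lem:relax} and \eqref{local}, every query of a later phase is within
\[
 2\kappa\Lambda R_k+\Lambda^4\sum_{l>k}R_l\le3\kappa\Lambda R_k
\]
of $\bar x$. Each $a\in J_{k+1}$ comes from an inequality $(a,b)$ that is violated
at such a query. Hence
\[
 \tfrac12\ip av=(\ip a{\hat y}-b)+(b-\ip a{\bar x})\le4\kappa\Lambda R_k .
\]
By Lemma~\ref{lem:lin}a),
$\|\Pi_{L_{k+1}}v\|\le8\kappa^2\Lambda R_k<\|\Pi_Ev\|$. So
$E\not\subseteq L_{k+1}$. On the other hand $E\subseteq L_{k'+1}$, where $k'$ is
the preceding reset, or $k'=-1$ if there is none. Thus
$\dim L_{k+1}<\dim L_{k'+1}$, and there are at most $D$ resets.

Between resets, $E$ is nondecreasing and takes at most $D+1$ values. Consider an
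interruption that leaves $E$ unchanged and replaces $w$ by $w'$. The new row has
$\ip a{w'}\le-1$, so \eqref{percep} gives $\|w'-w\|\ge1/2$. Since $w$ is the
shortest vector of a convex set containing $w'$, we get
$\|w'\|^2\ge\|w\|^2+1/4$. This can happen at most $4\kappa^2$ times for each value
of $E$. So there are at most $(D+1)^2(4\kappa^2+1)\le\Lambda^3$ epochs.
\end{proof}

Within an epoch, $E$ and $\varphi$ are fixed. We follow the change in the shape of
$\varphi$ from scale to scale through the potential
\[
 \Psi(y,s)=\ln\int_E\exp\Big(-\frac{\varphi(y+su)}{s}
 -\frac{\|u\|}{\Lambda^2}\Big)\,du .
\]
It has three properties.
\begin{itemize}
\item[(i)] $|\Psi(y,s)-\Psi(y',s)|\le\|\Pi_E(y-y')\|/s$, because $\varphi$ is
$1$-Lipschitz.
\item[(ii)] If $\varphi(z)=0$, then $\Psi(z,s)$ is nonincreasing in $s$, because
$\varphi(z+su)/s$ is nondecreasing in $s$ by convexity.
\item[(iii)] All values $\Psi(y,s)$ with $\varphi(y)\le s$ lie in one interval of
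length $1+d\ln(2\Lambda^2)\le\Lambda^2$, because the exponent then lies between
$-1-2\|u\|$ and $-\|u\|/\Lambda^2$.
\end{itemize}
Put $\Delta=\delta/(T\Lambda^{35})$, and note that
\begin{equation}\label{small}
 8\kappa\delta^2\le\Lambda^{-2}\Delta .
\end{equation}
Call phase $k$ \emph{regular} if $d\ge1$ and there is a point $z\in x_k+E$ with
\begin{equation}\label{regular}
 \varphi(z)=0,\qquad\|z-x_k\|\le3\kappa\rho_k,\qquad
 \Psi(z,R_{k+1})\le\Psi(x_k,R_k)+\Delta .
\end{equation}
This property is determined before the phase starts.

\begin{lemma}\label{lem:irregular}
At most $\Lambda^5/\Delta+K\Lambda^{-2}$ failures occur in phases that are not
regular.
\end{lemma}

\begin{proof}
Let phase $k$ be a success or a failure. Take $z'\in P$ within $\kappa\rho_{k+1}$
of $x_{k+1}$, and put $z=x_k+\Pi_E(z'-x_k)$. Then $\varphi(z)=0$, and (i) gives
\[
 \Psi(x_{k+1},R_{k+1})\ge\Psi(z,R_{k+1})-\kappa\delta^2 .
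\]
In both cases $f(\bar x)\le\rho_k$, so Step 6 moves by at most $2\kappa\rho_k$.
Hence $\|z-x_k\|$ is at most $3\kappa\rho_k$ after a failure and at most
$7\kappa\rho_k$ after a success. By (ii) and (i),
\[
 \Psi(x_{k+1},R_{k+1})-\Psi(x_k,R_k)\ge-8\kappa\delta^2 .
\]
If the phase fails and is not regular, then $z$ violates the last condition in
\eqref{regular}. The increment is then at least $\Delta-\kappa\delta^2$.

The successes and failures of an epoch are consecutive phases, so by (iii) their
increments sum to at most $\Lambda^2$. By Lemma~\ref{lem:epochs}, the number $F$ of
failures in question satisfies $F\Delta\le\Lambda^5+8\kappa\delta^2K$. Now apply
\eqref{small}.
\end{proof}

The next lemma is the main step. In a regular phase, $\varphi$ is nearly positively
homogeneous about $z$. The returned hyperplanes therefore pass very close to $z$,
and their normals change little from one scale to the next.

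\begin{lemma}\label{lem:regular}
Conditionally on the past, a regular phase fails with probability
$O(\Lambda^{-2})$.
\end{lemma}

\begin{proof}
For the analysis, suppose that a probe which would interrupt the phase or stop the
method is answered instead by a pair attaining $\varphi$, where $(0,0)$ is allowed
as a pair. This can only increase the probability of failure. We drop the index
$k$ and fix $z$ as in \eqref{regular}. Let $\pi$ be the probability density on $E$
proportional to $e^{-U}$. As $U$ is $2$-Lipschitz,
\begin{equation}\label{shift}
 \pi(u+h)\le e^{2\|h\|}\pi(u),\qquad u,h\in E .
\end{equation}

\noindent{\bf Part 1: the selected rows are well conditioned.}
Convexity and $U(0)\le1$ give $U(u/2)\le(U(u)+1)/2$, and hence
$\Ex_\pi e^{U/2}\le2^{d+1}$. Therefore $\pi(U>t)\le e^{-t/4}$ for $t\ge\Lambda/2$,
and $\Ex_\pi U^2\le\Lambda^2$. Note that $g\le U$ and $\|u\|\le\Lambda^2U(u)$. At a
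cost of $O(\Lambda^{-2})$ in probability, we may thus treat $u_1,\dots,u_p$ as
independent samples from $\pi$. Then $a^i=\nabla g(u_i)$ almost surely. Except
with probability $O(\Lambda^{-2})$, all $g(u_i)$ are at most $\Lambda$.

Integration by parts shows that $\Ex_\pi[\nabla U(u)u^\top]$ is the identity map
$\mathrm{Id}$ of $E$. Also $\Ex_\pi\|\nabla U(u)u^\top\|_F^2\le4\Lambda^6$. By
Chebyshev's inequality,
\[
 \Big\|\frac1p\sum_{i=1}^p\Big(a^i+\frac{u_i}{\Lambda^2\|u_i\|}\Big)u_i^\top
 -\mathrm{Id}\Big\|_F\le\frac14
\]
except with probability $64\Lambda^{-2}$. Assume that these events occur. A reset
is not a failure, so we need only treat the case in which
$\|u_i\|\le\Lambda^2/4$ for all $i$. For each unit vector $v\in E$ we then have
\[
 \frac12\le\frac1p\sum_i\ip{a^i}{v}\ip{u_i}{v}
 \le\frac{\Lambda^2}4\max_i|\ip{a^i}{v}| .
\]
By Cramer's rule and the choice of $I$, every $a^i$ is a combination of the $d$
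selected rows with coefficients in $[-1,1]$. Hence
\begin{equation}\label{cond}
 \max_{i\in I}|\ip{a^i}{v}|\ge2\Lambda^{-3}\|v\|,\qquad v\in E .
\end{equation}

\noindent{\bf Part 2: the rows are stable.}
For $0\le j\le T$ and $u\in E$, let
$g_j(u)=\varphi(z+\delta^jRu)/(\delta^jR)$. With $\eta=3\kappa\delta^2$, we have
$g_T\le g_j\le g_0\le g+\eta$. So the function $G=g+\eta-g_T$ is nonnegative and
$2$-Lipschitz. By Jensen's inequality, \eqref{small} and \eqref{regular},
\begin{equation}\label{meanG}
 \Ex_\pi G\le\eta+\ln\Ex_\pi e^{g-g_T}
 =\eta+\Psi(z,\delta^TR)-\Psi(x,R)\le2\Delta .
\end{equation}
Let $e_1,\dots,e_d$ be an orthonormal basis of $E$. Put $r=\Lambda^{-15}$ and
\[
 q(u)=\sum_{l=1}^d\big[g(u+re_l)+g(u-re_l)-2g(u)\big].
\]
Each summand is nonnegative. By \eqref{shift}, its mean under $\pi$ is
\[
 \int_E[g(u+re_l)-g(u)]\,[\pi(u)-\pi(u+re_l)]\,du\le r(e^{2r}-1)\le3r^2 .
\]
So $\Ex_\pi q\le\Lambda r^2$. By Markov's inequality and \eqref{meanG}, except with
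probability $O(\Lambda^{-2})$,
\begin{equation}\label{generic}
 q(u_i)\le\Lambda^{11}r^2\quad\text{and}\quad G(u_i)\le\theta
 \qquad\text{for all }i\le p .
\end{equation}
Assume \eqref{generic}. Let $\|u'-u_i\|\le2\theta$, and let $a$ be a subgradient of
some $g_j$ at $u'$. For $h=\pm re_l$,
\begin{align*}
 \ip ah&\le g_j(u'+h)-g_j(u')\le g(u'+h)-g(u')+G(u')\\
 &\le g(u_i+h)-g(u_i)+9\theta ,
\end{align*}
whereas $\ip{a^i}{h}\ge g(u_i)-g(u_i-h)$. Subtracting and summing over $l$ gives
\begin{equation}\label{stable}
 \|a-a^i\|\le\big(q(u_i)+9d\theta\big)/r\le\Lambda^{-3}.
\end{equation}

\noindent{\bf Part 3: each linear system gains a factor $\delta$.}
Condition on samples for which \eqref{cond} and \eqref{generic} hold. Put
$v_j=(y_{j-1}-z)/(\delta^jR)$ and $u_{ij}=u_i+\zeta_{ij}+v_j$. The points probed in
round $j$ of Step 4 are then $z+\delta^jRu_{ij}$. We have
$\|v_1\|\le3\kappa\delta\le\theta/\Lambda$. Suppose that
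$\|v_j\|\le\theta/\Lambda$ and that
\begin{equation}\label{goodround}
 G(u_{ij})\le\delta\Lambda^{-25}\qquad\text{for all }i\in I .
\end{equation}
Let $(a,b)$ be the pair returned at $z+h$, where $h=\delta^jRu_{ij}$. Its slack
$s=b-\ip az$ is nonnegative. We have $\varphi(z+h)=\ip ah-s$ and
$\varphi(z+2h)\ge2\ip ah-s$. Since $2\delta^j\le1$, it follows that
\[
 s\le\varphi(z+2h)-2\varphi(z+h)
 \le2\delta^jR\,\big(g_0(u_{ij})-g_T(u_{ij})\big)\le2\delta^jR\,G(u_{ij}).
\]
By \eqref{stable}, the rows returned in round $j$ satisfy \eqref{cond} with
$\Lambda^{-3}$ in place of $2\Lambda^{-3}$. So the equations $\ip a{y_j-z}=s$ are
nonsingular, and
\[
 \|y_j-z\|\le2\delta^{j+1}R\Lambda^{-22}\le\delta^{j+1}R\,\theta/\Lambda .
\]
Thus $\|v_{j+1}\|\le\theta/\Lambda$ and
$\|y_j-x\|\le3\kappa\rho+\delta^2R\le4\kappa\rho\le R$. Consequently, if
\eqref{goodround} holds in every round, then Step 4 does not fail,
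$\varphi(y_T)\le\|y_T-z\|\le\delta^TR$, and the phase succeeds.

It remains to bound the probability of a first violation of \eqref{goodround}. Let
$\bar G(u)$ be the average of $G$ over the ball of radius $(1+1/d)\theta$ about
$u$. Suppose that no violation has occurred before round $j$. Given the earlier
rounds, $u_{ij}$ is uniform in a ball of radius $\theta$ whose center is within
$\theta/d$ of $u_i$. So the conditional mean of $G(u_{ij})$ is at most
$(1+1/d)^d\bar G(u_i)\le e\,\bar G(u_i)$. Given the samples, a violation therefore
has probability at most
\[
 \frac{eT\Lambda^{25}}{\delta}\sum_{i=1}^p\bar G(u_i).
\]
By \eqref{shift} and \eqref{meanG}, $\Ex_\pi\bar G\le2e^{4\theta}\Delta$. The mean
of the last display is thus at most $6T\Lambda^{33}\Delta/\delta=6\Lambda^{-2}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
Before Step 6, a phase makes at most $\Lambda^\gamma+DT+1$ calls. Step 6 has to
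divide $f$ by at most $\delta^{-2}$ after a success, and by at most
$\Lambda\delta^{-T-2}$ otherwise. Since $\ln(1/\delta)\le\ln S$,
Lemma~\ref{lem:relax} bounds its number of calls by $\Lambda^2$ and $\Lambda T$,
respectively. By Lemmas~\ref{lem:epochs}, \ref{lem:irregular}
and~\ref{lem:regular}, the expected number of interruptions, resets and failures
is $O(\Lambda^5/\Delta+K\Lambda^{-2})$. Using $\Lambda^\gamma=T/\Lambda$ and
$T\Lambda^6/\Delta=S/\Lambda^2$, we find that the expected cost is at most
\[
 KT\big(D+O(1/\Lambda)\big)+O(S/\Lambda^2).
\]
Now $KT\le S/\ln(1/\delta)+T$, $DT\le S/\Lambda^2$ and $\Lambda\ge\ln S$. So the
expected cost is at most
\[
 \Big(1+\frac{O(1)}{\ln S}\Big)\frac{DS}{\ln(1/\delta)} .
\]
Finally, $\ln(1/\delta)=\ln S-(2\gamma+45)\ln\Lambda$, which is at least
$(\ln S)/3$ by \eqref{range}. As $\ln\Lambda=O(\ln(\kappa\ln S))$, the theorem
follows. \qed

\section{Conclusions}

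For the non-smooth formulation of linear inequalities, the optimal rate depends on
whether the error bound is uniform in the right-hand side. Without uniformity, the
bound \eqref{DL} has the right order in $\epsilon$, and the relaxation method has
the right constant. With uniformity, randomized algorithms gain exactly a factor of
order $\ln\ln(1/\epsilon)$. The leading constant is then the largest dimension that
A\ref{A2} permits for the lineality space of the rows.

Both lower bounds apply to LMIs, since the examples are diagonal LMIs. The upper
bound is proved only for linear inequalities, and its large exponents make it a
statement about oracle complexity rather than a practical method. We do not know
whether a deterministic algorithm can match it. For $\kappa\ge2$ and
$5\le S\le(2\kappa)^C$, our results leave $N_2$ between
$\Omega(\kappa^2S/\ln S)$ and the bound $O(\kappa^2S)$ of \cite{DaLa13}.

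\end{document}
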